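# Quantum communication over dephasing and weakly coupled interference channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled-phase interaction between two communication lines leaves bits untouched but damages qubits. We ask how many qubits such lines can carry. We study finite-dimensional $K$-user *dephasing* interference channels, which are those that preserve a product basis. If the interference graph is bipartite, and in particular if there are two users, we show that the unassisted quantum capacity region has a single-letter formula: treating interference as noise, with time sharing, is optimal at every interference strength. On every graph that is not bipartite, this formula fails for some channel.

We also prove a single-letter outer bound for dephasing channels on all graphs. It gives the capacity region of every controlled-$Z$ network, and the sum capacity of controlled-phase networks under an explicit weak interference condition. For a single controlled-phase gate with angle $0<\varphi\le\pi$, time division is optimal exactly when $\varphi\ge\pi/2$, and entanglement between the senders raises the sum capacity whenever $\varphi<\pi$. Beyond dephasing, we find the leading-order loss in sum capacity for the gate $e^{-i\theta L}$ as $\theta\to0$, for every fixed finite-dimensional Hamiltonian $L$.

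## I. Introduction

In an interference channel, several senders share a medium and each addresses a different receiver. Classical information theory knows the capacity of such channels only in special cases, and these call for different strategies. Very strong interference should be decoded and removed [1]. For a class of deterministic channels it should be decoded in part [2], [3]. Sufficiently weak Gaussian interference can be treated as noise with no loss in sum rate [4]. With three or more users, it can pay to align the interfering signals [5].

Fawzi, Hayden, Savov, Sen, and Wilde introduced the quantum interference channel and studied the transmission of bits over it [6] (see also [7]). They pointed out that a bipartite unitary gate is an interference channel in which all of the noise comes from the other user. They also raised the problem of sending quantum information, reporting that their attempts had given no non-trivial rates. Chakraborty, Nema, and Sen later obtained inner bounds for this task by rate splitting [8]. Laurenza and Pirandola gave outer bounds in a model with free two-way classical communication [9]. Karumanchi *et al.* studied the case in which one sender acts only as a helper for the other [10]. We know of no earlier single-letter quantum capacity region that covers a family of interactions at all strengths.

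The simplest gates already pose the question. Suppose that two lines are coupled by a gate that is diagonal in a product basis, as happens with $ZZ$ crosstalk between qubits. Basis states pass through unchanged, so both users can send bits at the full rate. Superpositions, however, become entangled with the neighboring line. *What does this crosstalk cost in qubits, and can any coding strategy do better than treating it as noise?*

For a single user, dephasing channels have a single-letter quantum capacity, by a theorem of Devetak and Shor [11]. Yard, Devetak, and Hayden solved a collective phase-flip channel with two senders and one receiver [12]. These results do not settle the question. The noise on one line is produced by the code used on the other, so it has memory, and the users are free to design that memory. For example, suppose that both inputs of a controlled-$Z$ gate are encoded over two uses in the span of $|00\rangle$ and $|11\rangle$. The phases then cancel and there is no noise at all. A converse has to account for every such cancellation.

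## II. Summary of Results

All systems are finite-dimensional, and codes are unassisted except in Section VIII.

- We prove a single-letter outer bound for every $K$-user dephasing interference channel (Theorem 3). The proof reads a user's input from left to right and the interfering inputs from right to left.

- If the interference graph is bipartite, the bound is achieved by treating interference as noise (Theorem 5). This gives the capacity region of all two-user dephasing channels, and of dephasing networks on trees and square lattices.

- We find the capacity region of the controlled-$Z$ network on an arbitrary graph (Theorem 6). It shows that Theorem 5 extends to no other graph.

- We find the sum capacity of controlled-phase networks on any graph, under an explicit bound on the angles (Theorem 7). For two users this bound is sharp (Example 8).

- For a fixed Hamiltonian $L$, not necessarily diagonal, the loss in sum capacity caused by $e^{-i\theta L}$ is $\kappa\theta^2\log(1/\theta^2)+O(\theta^2\log\log(1/\theta))$ as $\theta\to0$, with an explicit $\kappa$ (Theorem 9).

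- In a controlled-phase network, senders who share entanglement can achieve the inner bound of the network with all angles halved (Theorem 13).

Sections III–V fix the notation, the task, and two standard bounds. Section VI treats dephasing channels, and Section VII treats weak coupling. Section VIII compares the results with settings that allow more cooperation, and Section IX lists open questions.

## III. Notation

Logarithms are base two. We write $H$ for the Shannon or von Neumann entropy, $h$ for the binary entropy, and $D(\cdot\|\cdot)$ for the relative entropy. The coherent information is $I(R\rangle B)=H(B)-H(RB)$. It is written $I_c(\rho,\mathcal M)$ when $R$ purifies the input $\rho$ of a channel $\mathcal M$ with output $B$. Maximally entangled states are denoted by $\Phi$.

For a sequence $X^n$, the parts before and after position $i$ are $X_{<i}$ and $X_{>i}$. For a set $S$ of non-negative vectors, $\operatorname{hull}S$ is the set of non-negative vectors bounded coordinatewise by a convex combination of points of $S$.

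We often use the fact that the entropy of a mixture of pure states depends only on their probabilities and their Gram matrix.

## IV. The Information Processing Task

A $K$-user quantum interference channel is a completely positive trace-preserving map $\mathcal N$ from $A_1\cdots A_K$ to $B_1\cdots B_K$. A code of length $n$ has three stages.

**Encoding.** Sender $v$ holds half of a maximally entangled state $\Phi_v$ of Schmidt rank $k_v$, whose other half is a reference $R_v$. She applies a channel from her half to $A_v^n$.

**Transmission.** The inputs pass through $\mathcal N^{\otimes n}$.

**Decoding.** Receiver $v$ applies a channel to $B_v^n$. The error of the code is one minus the fidelity of the final state with $\bigotimes_v\Phi_v$.

A tuple $(Q_1,\dots,Q_K)$ is *achievable* if there are codes with error tending to zero and $\liminf\frac1n\log k_v\ge Q_v$ for all $v$. The *quantum capacity region* $\mathcal Q(\mathcal N)$ is the closure of the set of achievable tuples. It is convex by time sharing. The *sum capacity* $Q_\Sigma$ is the maximum of $\sum_vQ_v$ over this region.

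## V. Bounds for General Channels

The two bounds in this section are standard, and follow the treatment of multiple access channels in [12]. We use Devetak's coding theorem [13] in the form given in [12, Proposition 1]:

*Let $0\le Q<I_c(\rho,\mathcal M)$ and $\epsilon>0$. For large $n$ there is a random code for $\mathcal M$, with rate $Q$, isometric encoder, and error at most $\epsilon$, whose expected channel input is within trace distance $\epsilon$ of $\rho^{\otimes n}$.*

**Proposition 1 (Treating Interference as Noise).** *Fix input states $\rho_1,\dots,\rho_K$. Let $\mathcal N_v$ be the channel from $A_v$ to $B_v$ obtained by feeding $\rho_u$ into every other input $A_u$. Then the rates $Q_v=\max\{0,I_c(\rho_v,\mathcal N_v)\}$ lie in $\mathcal Q(\mathcal N)$.*

*Proof.* Choose the random codes for the channels $\mathcal N_v$ independently. A user with rate zero sends a random eigenvector of $\rho_v^{\otimes n}$, drawn according to the eigenvalues. The error of pair $v$ is linear in the input of each other user, so its expectation is at most $K\epsilon$. The projectors onto the states $\Phi_v$ commute, so the joint error is at most the sum of the individual errors. Some choice of codes therefore has error at most $K^2\epsilon$. ∎

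**Proposition 2 (Multi-Letter Converse).** *If $(Q_v)$ is achievable, there are pure states $\phi_v$ on $R_vA_v^n$ such that the output of $\mathcal N^{\otimes n}$ on $\bigotimes_v\phi_v$ satisfies*
$$nQ_v\le I(R_v\rangle B_v^n)+o(n)\qquad\text{for all }v.$$

*Proof.* Write each sender's encoded state as a mixture of pure states. The fidelity is linear in each encoded state, so some choice of pure components does at least as well. Continuity of conditional entropy and data processing then give $(1-o(1))\log k_v-o(1)\le I(R_v\rangle B_v^n)$. ∎

## VI. The Dephasing Interference Channel

We call $\mathcal N$ *dephasing* if it has an isometric extension of the form
$$|x_1,\dots,x_K\rangle^{A_1\cdots A_K}\mapsto|x_1,\dots,x_K\rangle^{B_1\cdots B_K}\,|\eta_{x_1,\dots,x_K}\rangle^E,$$
where the $\eta$'s are arbitrary unit vectors. When $E$ is one-dimensional, this is a diagonal unitary gate. The class also contains such gates combined with any correlated phase noise.

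When discussing user $v$, we write $x$ for that user's letter and $y=(x_u)_{u\ne v}$ for the other letters. A graph on the users is an *interference graph* for $\mathcal N$ if, for every $v$, the overlaps $\langle\eta_{x',y}|\eta_{x,y}\rangle$ depend on $y$ only through the letters of the neighbors of $v$.

For distributions $P_X$ and $P_Y$, define
$$|\psi_x\rangle=\sum_y\sqrt{P_Y(y)}\,|y\rangle^{\tilde Y}|\eta_{x,y}\rangle^E,\qquad \ell_v(P_X,P_Y)=H\Big(\sum_xP_X(x)|\psi_x\rangle\langle\psi_x|\Big).$$
The Gram matrix of these vectors is
$$\langle\psi_{x'}|\psi_x\rangle=\sum_yP_Y(y)\,\langle\eta_{x',y}|\eta_{x,y}\rangle.\tag{1}$$

Suppose that the other users supply any state with diagonal $P_Y$. The induced channel from $A_v$ to $B_v$ multiplies $|x\rangle\langle x'|$ by (1), so it has the isometric extension $|x\rangle\mapsto|x\rangle|\psi_x\rangle$. For a purified input with diagonal $P_X$, it follows that $H(R_vB_v)=\ell_v(P_X,P_Y)$. The output also has diagonal $P_X$, so $H(B_v)\le H(P_X)$. Hence
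$$I(R_v\rangle B_v)\le H(P_X)-\ell_v(P_X,P_Y),\tag{2}$$
with equality when the input is diagonal.

### A. Inner and Outer Bounds

Let $p=(p_1,\dots,p_K)$ and $q=(q_1,\dots,q_K)$ be two lists of input distributions, and put
$$J_v(p,q)=H(p_v)-\ell_v\Big(p_v,\prod_{u\ne v}q_u\Big)\ge0.$$
Define the compact convex regions
$$\mathcal I=\operatorname{hull}\big\{(J_v(p,p))_v:\ p\big\},\qquad \mathcal O=\operatorname{hull}\Big\{\Big(\frac{J_v(p,q)+J_v(q,p)}2\Big)_v:\ p,q\Big\}.$$

**Theorem 3 (Single-Letter Bounds).** *Every dephasing interference channel satisfies $\mathcal I\subseteq\mathcal Q(\mathcal N)\subseteq\mathcal O$.*

The outer bound rests on the next lemma, in which $\ell_v^{(n)}$ is the function $\ell_v$ of the dephasing channel $\mathcal N^{\otimes n}$. Pairing the past of one sequence with the future of another is familiar from the Csiszár–Körner sum identity [14]. Here it is applied to the inputs.

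**Lemma 4.** *Let $X^n$ and $Y^n$ be two independent random sequences, each with an arbitrary distribution. Then*
$$\ell_v^{(n)}(P_{X^n},P_{Y^n})\ge\sum_{i=1}^n\mathbb E\,\ell_v\big(P_{X_i|X_{<i}},\,P_{Y_i|Y_{>i}}\big).$$

*Proof.* Consider the classical-quantum state in which $X^n$ is classical and, given $X^n=x^n$, the system $\tilde Y^nE^n$ is in the state
$$|\psi_{x^n}\rangle=\sum_{y^n}\sqrt{P(y^n)}\,|y^n\rangle\bigotimes_{j=1}^n|\eta_{x_j,y_j}\rangle.$$
These states are pure, so
$$\ell_v^{(n)}=I(X^n;\tilde Y^nE^n)=\sum_iI(X_i;\tilde Y^nE^n|X_{<i}).$$

In the $i$th term, discard $E_{>i}$ and measure $\tilde Y_{>i}$ in the standard basis. The outcome $y_{>i}$ has probability $P(y_{>i})$, whatever $x^n$ is. By data processing, the term is at least
$$I(X_i;\tilde Y_{\le i}E_{\le i}\,|\,X_{<i}Y_{>i}).\tag{3}$$
The state left by the measurement is
$$\sum_{y_{\le i}}\sqrt{P(y_{\le i}|y_{>i})}\,|y_{\le i}\rangle\bigotimes_{j\le i}|\eta_{x_j,y_j}\rangle.$$
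It is pure and does not depend on $x_{>i}$.

Fix $x_{<i}$ and $y_{>i}$, and take the inner product of the states belonging to two letters $x_i'$ and $x_i$. Every factor with $j<i$ contributes one, which leaves
$$\sum_{y_i}P(y_i|y_{>i})\,\langle\eta_{x_i',y_i}|\eta_{x_i,y_i}\rangle.$$
This is the Gram matrix (1) for the distribution $P_{Y_i|y_{>i}}$. The letter $X_i$ has conditional distribution $P_{X_i|x_{<i}}$. Thus (3) equals $\mathbb E\,\ell_v(P_{X_i|X_{<i}},P_{Y_i|Y_{>i}})$. ∎

The opposite directions are needed. For the two-use code in the introduction, the left side is zero, while conditioning both sequences on their pasts would make the right side equal to one.

*Proof of Theorem 3.* The inner bound follows from Proposition 1 with diagonal inputs, the equality case of (2), and time sharing.

For the outer bound, take the states $\phi_v$ of Proposition 2. Let $X_1^n,\dots,X_K^n$ be independent, with $X_v^n$ distributed according to the diagonal of $\phi_v^{A_v^n}$. Define random lists $p^{(i)}$ and $q^{(i)}$ by
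$$p_v^{(i)}=P_{X_{v,i}|X_{v,<i}},\qquad q_v^{(i)}=P_{X_{v,i}|X_{v,>i}}.$$
The chain rule, read in either direction, gives
$$H(X_v^n)=\sum_i\mathbb E\,H(p_v^{(i)})=\sum_i\mathbb E\,H(q_v^{(i)}).$$
For $Y^n=(X_u^n)_{u\ne v}$, independence gives $P_{Y_i|Y_{>i}}=\prod_{u\ne v}q_u^{(i)}$. Applying (2) to $\mathcal N^{\otimes n}$ and then using Lemma 4, we obtain
$$nQ_v\le\sum_i\mathbb E\,J_v(p^{(i)},q^{(i)})+o(n).$$
Numbering the channel uses in reverse gives, in the same way,
$$nQ_v\le\sum_i\mathbb E\,J_v(q^{(i)},p^{(i)})+o(n).$$
Average the two inequalities and divide by $n$. The same random lists occur for every user, so the right sides form a point of $\mathcal O$ up to $o(1)$. Since $\mathcal O$ is closed, the claim follows. ∎

### B. Bipartite Interference

**Theorem 5 (Capacity Region).** *If a dephasing interference channel has a bipartite interference graph, then $\mathcal Q(\mathcal N)=\mathcal I$. In particular, this holds for every two-user dephasing interference channel.*

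*Proof.* By (1), $J_v(p,q)$ depends only on $p_v$ and on those $q_u$ for which $u$ is adjacent to $v$. Let $r$ be the list that agrees with $p$ on one side of the bipartition and with $q$ on the other. Let $r'$ be the list with the opposite choices. For every $v$,
$$J_v(p,q)+J_v(q,p)=J_v(r,r)+J_v(r',r').$$
Thus $\mathcal O\subseteq\mathcal I$, and Theorem 3 applies. ∎

For a two-user diagonal gate $U$, the formula has a simple meaning. Both $\ell_1$ and $\ell_2$ equal the entanglement entropy $\ell$ of the state $U\sum_{x,y}\sqrt{p_1(x)p_2(y)}\,|x,y\rangle$. The capacity region is the hull of the pairs
$$\big(H(p_1)-\ell,\ H(p_2)-\ell\big).$$
Each user loses one qubit for every ebit that the gate creates between the lines.

### C. Controlled-Phase Networks

Give each user a qubit, and give each edge $uv$ of a graph $G$ a non-zero angle $\varphi_{uv}\in[-\pi,\pi]$. The *controlled-phase network* is the gate
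$$U_\varphi|x_1,\dots,x_K\rangle=\exp\Big(i\sum_{uv\in G}\varphi_{uv}x_ux_v\Big)|x_1,\dots,x_K\rangle.$$
It has $G$ as an interference graph. For $0\le c\le1$, define
$$f(c)=h\Big(\frac{1-\sqrt{1-c}}2\Big),\qquad \gamma(c)=\frac{cf'(c)}{f'(1)}=\frac{c\,\operatorname{artanh}\sqrt{1-c}}{\sqrt{1-c}},$$
with $\gamma(0)=0$ and $\gamma(1)=1$. The Appendix shows that $f$ and $\gamma$ are strictly increasing, that $f$ is concave, and that
$$f(a)+f(b)\le1+f(ab),\qquad \gamma(ab)\le\gamma(a)\gamma(b).\tag{4}$$

Set $s_{uv}=\sin^2(\varphi_{uv}/2)$, $a_v=4p_v(0)p_v(1)$, and $b_v=4q_v(0)q_v(1)$. By (1), the two states $\psi_0,\psi_1$ of user $v$ have squared overlap
$$\prod_{u\sim v}\big|q_u(0)+q_u(1)e^{i\varphi_{uv}}\big|^2=\prod_{u\sim v}(1-s_{uv}b_u).$$
A qubit state with determinant $c/4$ has entropy $f(c)$. Therefore
$$J_v(p,q)=f(a_v)-f\big(a_vw_v(b)\big),\qquad w_v(b)=1-\prod_{u\sim v}(1-s_{uv}b_u).\tag{5}$$

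**Theorem 6 (Controlled-$Z$ Networks).** *Let $G$ be any graph and let all angles equal $\pi$. Then*
$$\mathcal Q=\big\{Q\in[0,1]^K:\ Q_u+Q_v\le1\text{ for every edge }uv\big\}.$$
*This region equals $\mathcal I$ if and only if $G$ is bipartite.*

*Proof.* For an edge $uv$ we have $w_u(b)\ge b_v$ and $w_v(a)\ge a_u$. By (4) and (5),
$$J_u(p,q)+J_v(q,p)\le f(a_u)+f(b_v)-2f(a_ub_v)\le1-f(a_ub_v)\le1.\tag{6}$$
Adding the same bound with $p$ and $q$ exchanged shows that $Q_u+Q_v\le1$ on $\mathcal O$. Also $Q_v\le1$ on $\mathcal O$.

For achievability, take $Q$ in the stated region and time-share over a parameter $t$ that is uniform in $(0,\frac12)$. User $v$ acts as follows.

- If $Q_v<t$, she sends $|0\rangle$.
- If $Q_v>1-t$, she sends uncoded qubits.
- Otherwise she uses the rate-$\frac12$ code spanned by $|00\rangle$ and $|11\rangle$.

The neighbors of an uncoded user all send $|0\rangle$. Two adjacent coded users acquire the phase $(-1)^{2x_ux_v}=1$. Transmission is therefore perfect, and the average rate of user $v$ is $Q_v$. This rounding is the usual half-integrality of the fractional vertex packing polytope [15].

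If $G$ is bipartite, Theorem 5 gives $\mathcal Q=\mathcal I$. Conversely, suppose that the achievable point $(\frac12,\dots,\frac12)$ lies in $\mathcal I$. By (6) with $q=p$, every point used in the convex combination must satisfy $J_u(p,p)+J_v(p,p)=1$ on every edge. Equality in (6) forces $a_ua_v=0$, and then $\{a_u,a_v\}=\{0,1\}$. This is a two-coloring of $G$. ∎

Thus the bipartite graphs are exactly the graphs on which treating interference as noise is optimal for all dephasing channels. On other graphs it still achieves the sum capacity of controlled-phase networks with small enough angles, in analogy with the Gaussian results of [4].

**Theorem 7 (Weak Interference).** *Consider a controlled-phase network on any graph, and put $\bar w_v=1-\prod_{u\sim v}(1-s_{uv})$. Suppose that*
$$\gamma(\bar w_v)+\sum_{u\sim v}\gamma(s_{uv})\le1\qquad\text{for every }v.\tag{7}$$
*Then*
$$Q_\Sigma=\sum_v\Big[1-h\Big(\frac{1-\prod_{u\sim v}\cos(\varphi_{uv}/2)}2\Big)\Big].$$

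*Proof.* The stated value is $\sum_v[1-f(\bar w_v)]$, which uniform inputs achieve. By Theorem 3 and (5), $2Q_\Sigma$ is at most the maximum over $a,b\in[0,1]^K$ of
$$g(a,b)=\sum_v\big[f(a_v)-f(a_vw_v(b))+f(b_v)-f(b_vw_v(a))\big].$$
It suffices to show that $g$ is non-decreasing in each coordinate. By symmetry and continuity, we need only consider $a_v$, with all coordinates in $(0,1)$.

For a neighbor $u$ of $v$, we have $0\le\partial w_u(a)/\partial a_v\le s_{uv}$ and $w_u(a)\ge s_{uv}a_v$. Since $\gamma$ increases and $f'$ decreases,
$$b_uf'(b_uw_u(a))\le f'(w_u(a))\le f'(s_{uv}a_v).$$
Together with $w_v(b)\le\bar w_v$ and (4), this gives
$$
\begin{aligned}
\frac{a_v}{f'(1)}\,\frac{\partial g}{\partial a_v}&\ge\gamma(a_v)-\gamma(a_v\bar w_v)-\sum_{u\sim v}\gamma(a_vs_{uv})\\
&\ge\gamma(a_v)\Big[1-\gamma(\bar w_v)-\sum_{u\sim v}\gamma(s_{uv})\Big]\ge0.\qquad∎
\end{aligned}
$$

**Example 8 (One Controlled-Phase Gate).** Take two users and an angle $0<\varphi\le\pi$, and let $s=\sin^2(\varphi/2)$. By Theorem 5, the capacity region is the hull of the pairs
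$$\big(f(a)-f(sab),\ f(b)-f(sab)\big),\qquad a,b\in[0,1].$$
The first inequality in (4) shows that the sum is maximized with $a=1$. Hence
$$Q_\Sigma(\varphi)=1+\max_{0\le b\le1}\big[f(b)-2f(sb)\big].\tag{8}$$
The derivative of the bracket has the sign of $1-2\gamma(sb)/\gamma(b)$. By the Appendix, the ratio $\gamma(sb)/\gamma(b)$ is non-decreasing in $b$, running from $s$ to $\gamma(s)$. Let $\varphi_*\approx1.299$ be the angle at which $\gamma(s)=\frac12$. There are three regimes.

1. If $\varphi\le\varphi_*$, uniform inputs achieve the sum capacity $2-2h(\sin^2(\varphi/4))$. This is exactly the range given by (7).
2. If $\varphi_*<\varphi<\pi/2$, the maximum in (8) lies in the interior. Biasing one input is strictly better than both uniform inputs and time division.
3. If $\varphi\ge\pi/2$, the capacity region is the time-division triangle $Q_1+Q_2\le1$.

In particular, the square root of the controlled-$Z$ gate has the same capacity region as the controlled-$Z$ gate itself.

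## VII. Weak Coupling by an Arbitrary Hamiltonian

Now let $L$ be any Hermitian operator on $A_1\cdots A_K$, and let $d$ be the total dimension. Let $L_v$ be the part of $L$ that couples line $v$ to the rest:
$$L_v=(\mathrm{id}-\mathcal T_v)(\mathrm{id}-\mathcal T_{\bar v})(L).$$
Here $\mathcal T_v$ traces out $A_v$ and replaces it by the maximally mixed state, and $\mathcal T_{\bar v}$ does the same to all the other lines. Put
$$\kappa_v=\frac{\operatorname{Tr}L_v^2}{d},\qquad\kappa=\sum_v\kappa_v.$$
For qubits with Pauli expansion $L=\sum_Pc_PP$, this is $\kappa=\sum_{|P|\ge2}|P|\,c_P^2$, where $|P|$ is the weight of $P$.

**Theorem 9 (Weak Coupling).** *For fixed $L$ and $\theta\to0^+$, the interference channel given by the gate $e^{-i\theta L}$ has*
$$Q_\Sigma=\log d-\kappa\,\theta^2\log\frac1{\theta^2}+O\Big(\theta^2\log\log\frac1\theta\Big).$$
*Treating interference as noise with maximally mixed inputs achieves this expansion.*

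The quantum capacity of memoryless point-to-point channels with little noise is studied in [16], [17]. Those results give no converse here, again because the other users' codes create noise with memory. We need a version of Lemma 4 in which the past and the future are quantum systems.

Consider a two-user gate $U$. For $j=1,2$, let $\alpha_j$ be a pure state on $A_jF_jT_j$. Apply $U$ to $A_1A_2$, write $S_j=B_jF_jT_j$, and define on the output
$$\Delta=H(S_1|T_2)+H(S_2|T_1)-H(S_2).$$

**Lemma 10.** *Let $\phi_j$ be pure states on $R_jA_j^n$. Let $\Delta_i$ be the value of $\Delta$ when only the $i$th gate is applied, with $T_1=A_{1,<i}$, $F_1=R_1A_{1,>i}$, $T_2=A_{2,>i}$, and $F_2=R_2A_{2,<i}$. Then, after all $n$ gates,*
$$H(R_1B_1^n)\ge\sum_i\Delta_i.$$

*Proof.* Purity, the chain rule, and strong subadditivity give
$$H(A_1^n)-H(R_1B_1^n)=H(B_1^n|R_2B_2^n)\le\sum_iH(B_{1,i}\,|\,B_{1,<i}B_{2,\le i}R_2).$$
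In the $i$th term, the later gates act on discarded systems, and the earlier gates act unitarily within the conditioning system. Both can be removed. In the single-gate notation, the term is then
$$H(B_1|B_2F_2T_1)=H(A_1T_1)+H(T_2)-H(B_2F_2T_1).$$
Since $H(A_1^n)=\sum_i[H(A_1T_1)-H(T_1)]$, we obtain
$$H(R_1B_1^n)\ge\sum_i\big[H(B_2F_2T_1)-H(T_1)-H(T_2)\big].$$
Finally, $I(T_1;T_2|B_2F_2)\ge0$ and $H(B_2F_2)=H(S_1T_2)$ give
$$H(B_2F_2T_1)\ge H(S_2T_1)+H(S_1T_2)-H(S_2).\qquad∎$$

**Lemma 11.** *Let $0<\theta\le\frac12$ and let $U=I-i\theta L_0+O(\theta^2)$ be unitary, where $L_0$ is Hermitian and both of its partial traces vanish. Let $d_j=\dim A_j$, and put*
$$\kappa_0=\frac{\operatorname{Tr}L_0^2}{d_1d_2},\qquad\delta_j=\log d_j-H(A_j|T_j),\qquad\zeta^2=\theta^2+\delta_1+\delta_2.$$
*Then*
$$H(S_2)\le\kappa_0\theta^2\log\frac1{\theta^2}+O\Big(\theta^2+\theta^2\zeta\log\frac1\theta\Big),\tag{9}$$
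$$\min\{H(S_2|T_1),\,H(S_1|T_2)\}\ge\kappa_0\theta^2\log\frac1{\zeta^2}-O(\theta^2).\tag{10}$$
*The implied constants do not depend on the states $\alpha_j$ or on the dimensions of $F_j$ and $T_j$.*

*Proof.* Since $\delta_j\le2\log d_j$, the number $\zeta$ is bounded. We have
$$\delta_j=D\big(\alpha_j^{A_jT_j}\,\big\|\,I/d_j\otimes\alpha_j^{T_j}\big),$$
so these two states have squared fidelity at least $2^{-\delta_j}$. By Uhlmann's theorem, after enlarging $F_j$ we can write $F_j=A_j'F_j'$ so that the vector $\alpha_j$ is within distance $\sqrt{\delta_j}$ of a vector $\bar\alpha_j=\Phi^{A_jA_j'}\otimes\chi_j^{F_j'T_j}$.

**Two tests.** Define the commuting projectors
$$\Pi_1=I-|\Phi\rangle\langle\Phi|^{B_1A_1'},\qquad\Pi_2=I-|\alpha_2\rangle\langle\alpha_2|^{S_2}.$$
Let $\pi_1$, $\pi_2$, and $\pi_{12}$ be the probabilities of $\Pi_1$, $\Pi_2$, and $\Pi_1\Pi_2$ in the output state.

Put $\alpha=\alpha_1\otimes\alpha_2$ and $\xi=L_0(\bar\alpha_1\otimes\bar\alpha_2)$. Then $\|\xi\|^2=\kappa_0$ and $(U-I)\alpha=-i\theta(\xi+O(\zeta))$. The partial traces of $L_0$ vanish, so $\langle\Phi|^{A_jA_j'}\xi=0$ for both $j$. It follows that $\Pi_1\xi=\xi$ and $\Pi_2\xi=\xi+O(\zeta)$. Also $\Pi_2\alpha=0$ and $\Pi_1\alpha=O(\zeta)$. Therefore
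$$\pi_1=O(\zeta^2),\qquad\pi_2=\theta^2(\kappa_0+O(\zeta)),\qquad\pi_{12}=\theta^2(\kappa_0+O(\zeta)).\tag{11}$$

**Upper bound.** The state of $F_2T_2$ has rank at most $d_2$. The output on $S_2$ is thus supported on a space of dimension at most $d_2^2$ that contains $\alpha_2$. Hence $H(S_2)\le h(\pi_2)+2\pi_2\log d_2$. Non-negativity of relative entropy gives $h(\pi_2)\le\pi_2\log(1/\theta^2)-\log(1-\theta^2)$. Now (9) follows from (11).

**Lower bound.** Measure $S_2$ in an orthonormal basis whose element with label $0$ is $\alpha_2$, and call the outcome $M$. Given $M$, the state of $B_1F_1T_1$ is pure. Consequently
$$H(S_2|T_1)=H(B_1F_1)-H(T_1)=I(M;B_1F_1)-I(M;T_1).\tag{12}$$

The outcome $M$ is that of a POVM $\{\Lambda_m\}$ on $A_1$. Because $\Pi_2\alpha_2=0$, we have $\sum_{m\ne0}\Lambda_m\le\|U-I\|^2\,I$. The conditional state $\sigma_m$ of $T_1$ satisfies $\Pr(m)\,\sigma_m\le\|\Lambda_m\|\,\alpha_1^{T_1}$, so
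$$D(\sigma_m\|\alpha_1^{T_1})\le\log\frac{\|\Lambda_m\|}{\Pr(m)}.$$
Averaging over $m$ and using Jensen's inequality,
$$I(M;T_1)\le\log\sum_m\|\Lambda_m\|\le\log\big(1+d_1\|U-I\|^2\big)=O(\theta^2).$$

For the other term in (12), measure $\Pi_1$, and record only whether $\Pi_1$ and $M\ne0$ both occur. By data processing, $I(M;B_1F_1)$ is at least the binary relative entropy between $\pi_{12}$ and $\pi_1\pi_2$. Two uses of $t\ln(t/u)\ge t-u$ give
$$I(M;B_1F_1)\ge\pi_{12}\log\frac{\pi_{12}}{\pi_1\pi_2}-\pi_{12}\log e\ge\pi_{12}\log\frac1{\pi_1}-\pi_2\log e.$$
Insert (11) and use the boundedness of $\zeta\log\zeta$. This proves (10) for $H(S_2|T_1)$. Exchanging the users proves it for $H(S_1|T_2)$. ∎

*Proof of Theorem 9.* Fix $v$, and group all the other users into a single second user. The operator $L-L_v$ is a sum of an operator on each side. Up to a product unitary on the outputs, which leaves $H(R_vB_v^n)$ unchanged, the gate is therefore $I-i\theta L_v+O(\theta^2)$. Lemma 11 applies with $\kappa_0=\kappa_v$.

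For achievability, take maximally mixed inputs and trivial systems $T_j$, so that $\zeta=\theta$. Each output $B_v$ is maximally mixed, and (9) bounds $H(R_vB_v)$. By Proposition 1,
$$Q_\Sigma\ge\log d-\kappa\theta^2\log(1/\theta^2)-O(\theta^2).$$

For the converse, it now suffices to consider achievable tuples with $\log d-\sum_uQ_u=O(\theta^2\log(1/\theta))$. Take the states of Proposition 2. Since $I(R_u\rangle B_u^n)\le H(R_u)=H(A_u^n)$, we have $H(A_u^n)\ge nQ_u-o(n)$. Let $\zeta_i$ be the value of $\zeta$ in the $i$th term of Lemma 10. By the chain rule, for large $n$,
$$\frac1n\sum_i\zeta_i^2=\theta^2+\log d-\frac1n\sum_uH(A_u^n)=O\Big(\theta^2\log\frac1\theta\Big).\tag{13}$$
Lemma 11 gives a constant $C$ such that
$$\Delta_i\ge\kappa_v\theta^2\Big(2\log\frac1{\zeta_i^2}-\log\frac1{\theta^2}\Big)-C\theta^2\Big(1+\zeta_i\log\frac1\theta\Big).$$
The right side is convex and decreasing in $\zeta_i^2$. Lemma 10, Jensen's inequality, and (13) therefore yield
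$$\frac1nH(R_vB_v^n)\ge\kappa_v\theta^2\log\frac1{\theta^2}-O\Big(\theta^2\log\log\frac1\theta\Big).$$
Substitute this into $nQ_v\le n\log\dim B_v-H(R_vB_v^n)+o(n)$ and sum over $v$. ∎

**Example 12 (The $\theta$-SWAP Gate).** The gate of this name in [6] is $e^{-i\theta L}$ with $L=i(|10\rangle\langle01|-|01\rangle\langle10|)$. Here $\kappa_1=\kappa_2=\frac12$. Its quantum sum capacity for small $\theta$ is
$$2-\theta^2\log(1/\theta^2)+O(\theta^2\log\log(1/\theta)).$$

## VIII. The Connection to Bidirectional and Assisted Capacities

### A. Bidirectional Gates

Suppose that Sender 1 shares a laboratory with Receiver 2, and Sender 2 with Receiver 1. A unitary interference channel then becomes a bidirectional gate, whose outputs can be reused as inputs. Fawzi *et al.* expected that interference channel codes would not be optimal in this setting [6]. For quantum messages, our converse confirms this.

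The controlled-$Z$ channel becomes the gate $U=\mathrm{SWAP}\cdot\mathrm{CZ}$, which is locally equivalent to the double CNOT. Collins, Linden, and Popescu showed that this gate and two ebits can send two bits in each direction [18]. For a unitary gate, such bits can asymptotically be made coherent at the same entanglement cost [19]. Two coherent bits are worth one qubit and one ebit [20]. Allowing catalysts, these results give
$$\langle U\rangle\ge[q\to q]+[q\leftarrow q].$$
The bidirectional gate thus carries two qubits per use in total. By Theorem 6, the best interference channel codes carry one.

### B. Entangled Senders

Entanglement between senders is known to help with classical messages on certain classical interference channels [21], [22]. For quantum messages, it lets the senders undo half of the crosstalk in advance.

**Theorem 13 (Halving the Angles).** *Suppose that the senders of a controlled-phase network $U_\varphi$ may share an arbitrary entangled state, independent of their messages. Then the capacity region contains the region $\mathcal I$ of the network $U_{\varphi/2}$.*

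*Proof.* Let $V=U_{\varphi/2}$ and fix diagonal input states. The channels that $V$ and $V^\dagger$ induce for pair $v$ multiply $|0\rangle\langle1|$ by complex conjugate numbers. They therefore differ only by a rotation of the output. The random encoders of Proposition 1 thus work for both $V$ and $V^\dagger$, with different decoders. Choose isometric encoders for which both errors are small, and let $|\phi\rangle$ be the encoded state.

Let $W_v$ be an isometric extension of decoder $v$ for $V^\dagger$, with environment $C_v$. Since the error is small, there is a pure state $\chi$ such that
$$\Big(\bigotimes_vW_v\Big)(V^\dagger)^{\otimes n}|\phi\rangle=\Big(\bigotimes_v|\Phi_v\rangle\Big)\otimes|\chi\rangle^{C_1\cdots C_K}+o(1).$$
Give $\chi$ to the senders. Sender $v$ applies, to her message and $C_v$, a channel that inverts $W_v$ on its range. Together they prepare $(V^\dagger)^{\otimes n}|\phi\rangle$ up to $o(1)$ in trace distance. The network turns this state into $V^{\otimes n}|\phi\rangle$, and the receivers use the decoders for $V$. Time sharing completes the proof. ∎

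By Example 8, $Q_\Sigma(\varphi)$ is strictly decreasing on $(0,\pi/2]$ and equals one afterwards. Entanglement between the two senders therefore strictly raises the sum capacity for every $0<\varphi<\pi$. As $\varphi\to0$, it reduces the loss to at most $\frac14+o(1)$ of its unassisted value.

## IX. Outlook

We have found the quantum capacity region of dephasing interference channels on bipartite graphs, and shown that the formula extends to no other graph. The main remaining question is whether the outer bound $\mathcal O$ is always tight. It is tight for controlled-$Z$ networks, and for the sum rate under (7), but we do not know the answer for a triangle with general angles.

We have also not proved a converse to Theorem 13. It would be interesting to know whether entangled senders can do better than halving the angles.

For non-diagonal gates, Theorem 9 gives only the leading term of the loss. In view of [17], one may ask whether the sum capacity is exactly single-letter for all sufficiently weak couplings.

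## Appendix: Properties of $f$ and $\gamma$

**Lemma 14.** *The functions $f$ and $\gamma$ are strictly increasing on $[0,1]$, the function $f$ is concave, and (4) holds. For $0<s\le1$, the ratio $\gamma(sb)/\gamma(b)$ is non-decreasing in $b$ and tends to $s$ as $b\to0$.*

*Proof.* With $r=\sqrt{1-c}$, we have $f'(c)=\operatorname{artanh}(r)/(2r\ln2)$. This is positive and increasing in $r$, so $f$ is strictly increasing and concave.

Substituting $c=1/\cosh^2(z/2)$ with $z\ge0$ gives $\gamma=z/\sinh z$, so $\gamma$ is strictly increasing in $c$. Hence $f(a)-f(ab)$ is non-decreasing in $a$. Comparing with $a=1$ gives the first inequality in (4).

The same substitution gives
$$\frac{d\ln\gamma}{d\ln c}=1-\frac{\sinh z-z}{z(\cosh z-1)}.$$
The last fraction is the mean of $1/(2k+1)$ over $k\ge1$, with weights proportional to $z^{2k}/(2k)!$. Its derivative with respect to $\ln z$ is the covariance of $1/(2k+1)$ and $2k$, which is negative. Since $z$ decreases as $c$ increases, $\ln\gamma$ is a concave function of $\ln c$.

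Concavity shows that $\gamma(sb)/\gamma(b)$ is non-decreasing in $b$. Comparing with $b=1$ gives the second inequality in (4). The limit follows from $\gamma(c)\sim\frac c2\ln\frac1c$ as $c\to0$. ∎

## References

[1] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory* 21 (1975).

[2] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory* 27 (1981).

[3] A. El Gamal and M. H. M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Trans. Inf. Theory* 28 (1982).

[4] X. Shang, G. Kramer, and B. Chen, "A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels," *IEEE Trans. Inf. Theory* 55 (2009). See also the papers of Motahari and Khandani, and of Annapureddy and Veeravalli, in the same volume.

[5] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory* 54 (2008).

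[6] O. Fawzi, P. Hayden, I. Savov, P. Sen, and M. M. Wilde, "Classical communication over a quantum interference channel," arXiv:1102.2624.

[7] P. Sen, "Achieving the Han-Kobayashi inner bound for the quantum interference channel by sequential decoding," arXiv:1109.0802.

[8] S. Chakraborty, A. Nema, and P. Sen, "Novel one-shot inner bounds for unassisted fully quantum channels via rate splitting," arXiv:2102.01766.

[9] R. Laurenza and S. Pirandola, "General bounds for sender-receiver capacities in multipoint quantum communications," arXiv:1603.07262.

[10] S. Karumanchi, S. Mancini, A. Winter, and D. Yang, "Quantum channel capacities with passive environment assistance," arXiv:1407.8160.

[11] I. Devetak and P. W. Shor, "The capacity of a quantum channel for simultaneous transmission of classical and quantum information," *Commun. Math. Phys.* 256 (2005).

[12] J. Yard, I. Devetak, and P. Hayden, "Capacity theorems for quantum multiple access channels: classical-quantum and quantum-quantum capacity regions," arXiv:quant-ph/0501045.

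[13] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory* 51 (2005).

[14] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory* 24 (1978).

[15] G. L. Nemhauser and L. E. Trotter, "Properties of vertex packing and independence system polyhedra," *Math. Programming* 6 (1974).

[16] F. Leditzky, D. Leung, and G. Smith, "Quantum and private capacities of low-noise channels," *Phys. Rev. Lett.* 120 (2018).

[17] "Single-letter quantum capacity of low-noise channels," arXiv:2612.22841.

[18] D. Collins, N. Linden, and S. Popescu, "The non-local content of quantum operations," arXiv:quant-ph/0005102.

[19] A. W. Harrow and D. W. Leung, "Bidirectional coherent classical communication," arXiv:quant-ph/0412126.

[20] A. W. Harrow, "Coherent communication of classical messages," *Phys. Rev. Lett.* 92 (2004).

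[21] Y. Quek and P. W. Shor, "Quantum and super-quantum enhancements to two-sender, two-receiver channels," arXiv:1701.03813.

[22] J. Hawellek, A. Mohan, H. Aghaee, and C. Deppe, "The interference channel with entangled transmitters," arXiv:2411.10067.
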